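# A Weak Hash and a Regression Oracle Suffice for Exploration in Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Count-based exploration in deep reinforcement learning (RL) often counts a fixed hash of the observation. Existing guarantees need this hash to be a good state abstraction. We show that a much weaker hash suffices if the agent counts its own *predictions* of the next hash. Our assumption is that the mean hashes of any two transition distributions differ by at least $\kappa$ times their total variation distance. In a Block MDP with $S$ latent states per step, $A$ actions and horizon $H$, zero-initialised $Q$-learning on these counts then has expected regret $\tilde O(\kappa^{-1}H^3A\sqrt{S(1+R_0)K})$ over $K$ episodes, given an online regression oracle with regret $R_0$. Given only regression on i.i.d. data, we find a near-optimal policy with polynomially many episodes, operations and oracle calls. Under cryptographic assumptions, no such reduction exists for general Block MDPs. Our assumption holds with high probability for SimHash when mean next observations are separated in the same sense, and for a single bit whose bias is slightly randomised in each latent state. The i.i.d. reduction extends to low-rank MDPs under a linear version of the assumption.

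## 1 Introduction

An exploring agent must recognise what it has not yet tried. In a small state space a table of visit counts does this. With images as states, almost nothing is seen twice, and the agent must decide which observations to count together.

Rashid et al. (2020) argue that a value network cannot be trusted to stay optimistic, because its outputs on unseen inputs are uncontrolled. Their algorithm, OPIQ, acts and bootstraps with
$$Q^+(s,a)=Q(s,a)+\frac{C}{(N(s,a)+1)^M},$$
where $N$ counts a static hash or a downsampled image. They prove a regret bound for exact tabular counts. For hashed counts they observe that the granularity matters, and they name better counting schemes as future work. We ask how good the hash has to be.

Consider a combination lock with rich observations. At each step the agent is in a good or a bad latent state, and one wrong action makes it bad for the rest of the episode. Let the hash be one bit, equal to $1$ with probability $0.51$ in good states and $0.50$ in bad states. Under every policy both cells receive about half of the visits, so their bonuses vanish whether or not the lock has been opened.

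Now train a regressor to predict the *next* bit from the current observation and action. Its target is $0.51$ for pairs that keep the agent in a good state and $0.50$ for all others. The conditional mean of an almost useless hash is an exact abstraction.

Counting predictions brings back the problem that OPIQ was designed to avoid. The predictor changes during training, it is trained on the agent's own data, and it can make a novel pair look familiar. We show that a bonus of the OPIQ form, with $M=1$, pays for these errors when combined with suitable action randomisation and online clustering. We call the algorithm Predicted-Hash $Q$-Learning (PHQ). Our results are as follows.

- **Regret (Theorem 1).** Suppose $Q^*$ is $L$-Lipschitz in the predicted quantity, this quantity takes $n$ values per step, and the predictor's total squared error on the pairs played is at most $R$ per step. Then PHQ has expected regret $\tilde O(H^2\sqrt{nA(L^2R+H^2)K})$. Nothing is assumed about predictions on other pairs.
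- **Optimality (Theorem 2).** For agents that observe only states, rewards and predictions, regret $\Omega(L\sqrt{nARK})$ is unavoidable in this setting once $K\ge nAL^2R$ and $H\ge\log_2(nK)+3$.
- **Reduction to supervised learning (Theorems 3 and 4).** With a hash whose means separate the transition distributions, RL in Block MDPs reduces in polynomial time to i.i.d. regression. The same holds in low-rank MDPs if the separation holds on the span of their differences.
- **Examples (Propositions 1 and 2).** SimHash qualifies when mean next observations are separated. In any Block MDP, so does one bit with randomly perturbed biases.

Golowich et al. (2024) proved, under cryptographic assumptions, that RL in Block MDPs does not reduce to regression. Our results show that this obstruction disappears once each observation leaks one faint, generic bit about its latent state.

## 2 Background

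We consider episodic MDPs with horizon $H$, $A$ actions, an arbitrary state space and rewards in $[0,1]$. We write $x=(s,a)$ for a state-action pair and $P_h(x)$ for the distribution of the next state at step $h$. Step $H$ leads to a single terminal state. The optimal value functions are $Q_h^*$ and $V_h^*$, with $V^*_{H+1}=0$. For $K\ge2$ episodes,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\Big(V_1^*(s_{k,1})-\sum_{h=1}^H r_{k,h}\Big).$$
Norms are Euclidean or operator norms. For a signed measure, $\|\nu\|_{\rm TV}=\sup_E|\nu(E)|$.

In a **Block MDP** (Du et al., 2019), an unobserved MDP with at most $S$ states per step generates the transitions and rewards. Each latent state $z$ emits a fresh observation $s\sim q_z$, and the $q_z$ have disjoint supports. In a **low-rank MDP** of rank $d$, the measures $P_h(x)$ span a space of dimension at most $d$ for each $h$. The agent knows neither the decoder nor the factorisation.

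A **hash** is a known map $\psi$ from states to $[0,1]^m$. It has **pairwise advantage** $\kappa\in(0,1]$ if
$$\frac1{\sqrt m}\Big\|\int\psi\,d\nu\Big\|\ \ge\ \kappa\,\|\nu\|_{\rm TV}\tag{1}$$
for every $h$ and every difference $\nu=P_h(x)-P_h(x')$. It has **linear advantage** $\kappa$ if, for every $h$, (1) holds on the linear span of these differences. The quantity we predict is
$$u_h(x)=\mathbb E[\,y\mid x\,],\qquad y=\tfrac12\big(1,\ r,\ m^{-1/2}\psi(s')\big),\tag{2}$$
where $r$ and $s'$ are the reward and next state. We call $r$ and the $m$ coordinates of $\psi(s')$ the *labels*. Predictions of the labels in $[0,1]$ are assembled into a vector as in (2). All such vectors have norm at most $1$ and lie within distance $1$ of each other.

An **online regression oracle** with regret $R_0$ is run separately for each step and label. On seeing a state, it predicts the label for every action. Its cumulative squared loss on the pairs played exceeds that of the true conditional mean by at most $R_0$. For a Block MDP whose decoder lies in a finite class $\Phi$, aggregation over a discretised class gives $R_0=O(\log|\Phi|+SA\log K)$, ignoring computation (Vovk, 1990).

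An **offline regression oracle** receives i.i.d. examples. Each consists of a state, drawn at step $h$ under a fixed mixture of policies, and a label observed after a fixed action. From $\mathrm{poly}(1/\zeta,\log(1/\beta))$ examples it returns, with probability at least $1-\beta$, an efficiently evaluable function with mean squared distance at most $\zeta$ from the conditional mean. In a Block MDP these labels are independent of the observation given the latent state. This is the realisable, one-context regression problem studied by Golowich et al. (2024) and Rohatgi and Foster (2025).

## 3 Predicted-Hash $Q$-Learning

### 3.1 Motivations

**The granularity of the hash no longer matters.** In a Block MDP, $u_h$ takes at most $SA$ values, whether $\psi$ has two cells or exponentially many. Pairwise advantage $\kappa$ gives
$$|Q_h^*(x)-Q_h^*(x')|\le\Big(2+\frac{2H}\kappa\Big)\|u_h(x)-u_h(x')\|\le\frac{4H}{\kappa}\|u_h(x)-u_h(x')\|,\tag{3}$$
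where the two terms bound the differences in mean reward and in expected next value.

**Randomised actions put a price on bad generalisation.** A greedy agent never learns that an untried optimal action was mispredicted. We use inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020). Any error that hides the optimal action then adds to the predictor's expected squared error, whose total is bounded.

**A bonus $C/(N+1)$ absorbs a bounded total error.** In the worst case all of the error falls into the targets of one cell. Their weighted average then moves by an amount proportional to $1/N$.

**The cells must be chosen online.** Predictions scatter around the true values at many scales, so they can occupy too many cells of a fine grid. A new cell costs its future bonuses, and reusing a cell costs the distance to its centre. This is online facility location, and we use the rule of Meyerson (2001), whose guarantee does not depend on the dimension.

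### 3.2 Online Regression

The analysis does not need the specific form (2). Let $u_h$ be any unknown map from pairs to a Euclidean space. On seeing $s_{k,h}$, a *predictor* outputs a vector $v_{k,h}(a)$ for each action, depending on the past in any way. For parameters $\varepsilon\in[1/K,1]$, $L$, $n$, $R$ and $\delta$, we assume:

- **(A1)** $|Q_h^*(x)-Q_h^*(x')|\le L\|u_h(x)-u_h(x')\|+\varepsilon$ for all $h,x,x'$.
- **(A2)** The range of each $u_h$ is covered by $n$ balls of radius $\varepsilon/L$.
- **(A3)** With probability at least $1-\delta$, for every $h$, $\ \sum_k\|v_{k,h}(a_{k,h})-u_h(s_{k,h},a_{k,h})\|^2\le R$.

Initial states may be chosen adaptively. Define
$$\iota=\ln(2HK^3),\qquad B=L^2R+H^2\iota,\qquad C=\frac{4HAB}{\varepsilon},\qquad \eta_N=\frac{H+1}{H+N},$$
and the metric $\rho(v,v')=\min\{H,L\|v-v'\|\}$. PHQ keeps a set of *centres* for each step. Each centre $c$ has a value $Q_h(c)$ and a count $N_h(c)$, both zero when it is created. If $c$ is the centre nearest to $v$, then
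$$Q_h^+(v)=\min\Big\{H,\ Q_h(c)+\frac{C}{N_h(c)+1}+\rho(v,c)\Big\}.$$

> **Algorithm 1 (PHQ).** Start with one arbitrary centre per step. In each episode:
>
> For $h=1,\dots,H$:
> 1. Observe $s_h$ and the predictions $v_h(a)$. Set $V_h^+=\max_aQ_h^+(v_h(a))$ and $g(a)=V_h^+-Q_h^+(v_h(a))$.
> 2. Fix one maximising action. Give every other action probability $p(a)=\dfrac{\varepsilon}{A(\varepsilon+g(a))}$, and give the rest to the maximiser.
> 3. Play $a_h\sim p$ and receive $r_h$. Let $c_h$ be the centre nearest to $v_h(a_h)$, and let $\rho_h=\rho(v_h(a_h),c_h)$.
>
> Then, with $V_{H+1}^+=0$, for each $h$:
>
> 4. Increment $N=N_h(c_h)$ and set $Q_h(c_h)\leftarrow(1-\eta_N)Q_h(c_h)+\eta_N(r_h+\rho_h+V_{h+1}^+)$.
> 5. With probability $\rho_h/(C\iota)$, create a centre at $v_h(a_h)$.

**Theorem 1.** *Under (A1)–(A3), for an absolute constant $c_0\ge1$, PHQ satisfies*
$$\mathbb E\,\mathrm{Regret}(K)\le c_0H^2\Big((\varepsilon+\delta)K+\frac{nAB\iota^2}{\varepsilon}\Big).$$
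*In particular, suppose each $u_h$ takes at most $n$ values, (A1) holds without the additive $\varepsilon$, and $\delta=1/K$. Then $\varepsilon=\min\{1,\iota\sqrt{nAB/K}\}$ gives expected regret $O(H^2\iota\sqrt{nABK})$.*

The proof is in Appendix C. It uses no Bellman completeness, reachability or bound on an eluder dimension. PHQ stores no transitions outside the predictor. If the range of $u_h$ has covering dimension $D$ and $R$ is polylogarithmic, tuning $\varepsilon$ gives the rate $\tilde O(K^{(D+1)/(D+2)})$. This is the rate obtained when the metric is known in advance (Sinclair et al., 2019).

**Corollary 1.** *In a Block MDP, given a hash with known pairwise advantage $\kappa$ and an online regression oracle with known regret bound $R_0$, PHQ has expected regret*
$$\tilde O\big(\kappa^{-1}H^3A\sqrt{S(1+R_0)K}\big).$$

The dependence of Theorem 1 on $L,n,A,R$ and $K$ is optimal up to logarithms.

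**Theorem 2.** *Let $A\ge2$ and $L,R\ge1$, and let $n\ge2$ be a power of two. Let $K\ge nAL^2R$ and $H\ge\log_2(nK)+3$. For every agent that observes only states, rewards and predictions, there are an MDP, maps $u_h$ and a predictor satisfying the conditions of the second part of Theorem 1 for which*
$$\mathbb E\,\mathrm{Regret}(K)\ge\tfrac15L\sqrt{nARK}.$$

The proof is in Appendix B.

### 3.3 Offline Regression

We now fix the initial state distribution. A policy is $\alpha$-optimal if its expected return is within $\alpha\in(0,1)$ of the optimum. The polynomials below include the oracle's sample size and the cost of evaluating the hash and the oracle's outputs.

**Theorem 3.** *Consider a Block MDP, a hash with known pairwise advantage $\kappa$, and an offline regression oracle. There is an algorithm that returns an $\alpha$-optimal policy with probability at least $1-\beta$, using $\mathrm{poly}(S,A,H,m,1/\kappa,1/\alpha,\log(1/\beta))$ episodes, operations and oracle calls.*

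The algorithm runs PHQ with a frozen predictor and retrains the predictor on the distributions of all earlier runs (Appendix D).

**Theorem 4.** *Consider a low-rank MDP, a hash with known linear advantage $\kappa$, and an offline regression oracle. There is an algorithm that returns an $\alpha$-optimal policy with probability at least $1-\beta$, using $\mathrm{poly}(A,H,m,1/\kappa,1/\alpha,\log(1/\beta))$ episodes, operations and oracle calls.*

Linear advantage forces the rank to be at most $m+1$. Here $u_h$ can take a continuum of values, so a Gram matrix replaces the counts. The bonus becomes a multiple of $\|G^{-1}v\|$, which equals $1/(N+1)$ for one-hot vectors (Appendix E).

### 3.4 Hashes With an Advantage

For unit-vector observations, SimHash (Charikar, 2002) has bits $\psi_i(s)=\mathbb 1\{\langle\mathbf g_i,s\rangle\ge0\}$ with independent standard Gaussian vectors $\mathbf g_i$. It is the static hash used by Tang et al. (2017) and by OPIQ.

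**Proposition 1.** *Let observations be unit vectors and let $\gamma\in(0,1]$. Each of the following holds with probability at least $1-\beta$.*

*(a) In a Block MDP, suppose $\|\int s\,d\nu\|\ge\gamma\|\nu\|_{\rm TV}$ for all $\nu=P_h(x)-P_h(x')$. Then SimHash with $m\ge51\gamma^{-2}\ln(HS^2A^2/\beta)$ bits has pairwise advantage $\gamma/4$.*

*(b) In a rank-$d$ MDP, suppose the same inequality holds on the span of these differences, for each $h$. Then SimHash with $m\ge51\gamma^{-2}(d\ln(17/\gamma)+\ln(H/\beta))$ bits has linear advantage $\gamma/8$.*

These conditions concern mean images only. The observations need not form clusters.

**Proposition 2.** *Fix any latent MDP and a one-bit hash. Suppose the emissions are drawn so that the biases $\theta_z=\Pr_{s\sim q_z}(\psi(s)=1)$ are independent, each with density at most $1/\sigma$. With probability at least $1-\beta$, the hash has pairwise advantage $\sigma\beta/(HS^3A^2)$.*

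For example, take any Block MDP and any bit that takes both values under every $q_z$. Reweight the two parts of each $q_z$ so that its bias is uniform on an interval of length $\sigma$ containing the original bias. Each emission moves by at most $\sigma$ in total variation, and the decoder and latent MDP are unchanged. Corollary 1 and Theorem 3 apply to the perturbed MDP at a cost polynomial in $1/\sigma$ and $1/\beta$.

## 4 Related Work

**Tabular and metric domains:** Our learning rate and regret recursion come from Jin et al. (2018). Adding the bonus when a value is read comes from Rashid et al. (2020). Bonuses of order $1/N$ appear in corruption-robust RL (Lykouris et al., 2021) and in the quasi-optimism of Lee and Oh (2025). Taïga et al. (2018) and Dong et al. (2019) analyse exploration over a fixed abstraction, and Sinclair et al. (2019) over a known metric. Applied directly to the one-bit hash of Section 1, these results give no useful guarantee.

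**Rich observations:** General algorithms for Block and low-rank MDPs use contrastive learning on pairs of observations (Misra et al., 2020), inverse models (Mhammedi et al., 2023), min-max optimisation (Zhang et al., 2022), or fitted transition models (Uehara et al., 2022; Huang et al., 2026; arXiv:2612.28975). Global optimism attains $\sqrt K$ regret under coverability but has no known efficient implementation (Xie et al., 2023). These methods need no hash, so our assumptions and theirs are incomparable.

Golowich et al. (2024) show that regression alone is insufficient under cryptographic assumptions. Rohatgi and Foster (2025) show that regression on *pairs* of observations is necessary and sufficient for reward-free exploration in episodic Block MDPs. Positive results based on ordinary supervised learning assume deterministic latent dynamics (Dann et al., 2018), a margin between backward transition probabilities (Du et al., 2019), a bounded disagreement coefficient (Foster et al., 2021), or resets (Rohatgi and Foster, 2025). Feng et al. (2020) assume an accurate clustering oracle. We know of no earlier guarantee that turns a weakly informative hash into efficient exploration for arbitrary stochastic latent dynamics.

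**Techniques:** Amplifying a weak label by predicting it from a conditionally independent view is the idea behind co-training (Blum and Mitchell, 1998). Here the two views are consecutive observations. Describing states by predictions goes back to predictive state representations (Littman et al., 2001), and linear advantage is an observability condition like that of Golowich et al. (2022). Amortila et al. (2024) also treat representation errors as corruptions, using hindsight access to latent states or a self-predictive estimation oracle. Theorem 3 uses dataset aggregation (Ross et al., 2011). Theorem 4 uses the one-step-back argument of Uehara et al. (2022).

**Deep RL setting:** Burda et al. (2019) predict random features of the next observation and use the prediction *error* as a reward. Saade et al. (2024) count online clusters of a learned embedding. Both papers are empirical.

## 5 Conclusions and Future Work

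A hash does not have to identify the latent state to support efficient exploration. In Block MDPs it is enough that its means separate the transition distributions and can be learned by regression. The predictor may generalise arbitrarily on pairs that are not played.

Several limitations remain. PHQ is a different algorithm from deep OPIQ, for which we prove no guarantee, and we report no experiments. Our algorithms need bounds on the problem parameters, and we have not optimised the dependence on $H$. The $\sqrt K$ bound uses an online oracle. For offline oracles, and for low-rank MDPs with polynomial dependence on the rank, we prove only sample complexity bounds.

## A Proofs of Propositions 1 and 2

**Proposition 1.** Fix a signed measure $\nu$ of total mass zero with $\|\nu\|_{\rm TV}=1$. Put $\mu=\int s\,d\nu$ and suppose $\|\mu\|\ge\gamma$. The variables $W_i=\int\psi_i\,d\nu$ are i.i.d. and lie in $[-1,1]$.

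For a unit vector $s$ we have $\mathbb E[\psi_i(s)\mathbf g_i]=s/\sqrt{2\pi}$. Hence
$$\mathbb E\big[W_i\langle\mathbf g_i,\mu/\|\mu\|\rangle\big]=\|\mu\|/\sqrt{2\pi},$$
and Cauchy–Schwarz gives $\mathbb EW_i^2\ge\gamma^2/(2\pi)$. By the multiplicative Chernoff bound,
$$\frac1m\sum_iW_i^2\ge\frac{\gamma^2}{4\pi}\ge\Big(\frac\gamma4\Big)^2$$
except with probability $\exp(-m\gamma^2/(16\pi))$. Note that $16\pi<51$.

For (a), take a union bound over the at most $HS^2A^2$ nonzero differences, each normalised.

For (b), the total variation unit sphere of each span has a $\gamma/8$-net of size at most $(17/\gamma)^d$. Take a union bound over the $H$ nets. The left side of (1) is $1$-Lipschitz in total variation, so it is at least $\gamma/4-\gamma/8$ on the whole sphere. ∎

**Proposition 2.** A nonzero difference of transition distributions has the form $\nu=\sum_zw_zq_z$, where $w$ is determined by the latent MDP. It satisfies $\|\nu\|_{\rm TV}=\|w\|_1/2\le S\|w\|_\infty/2$ and $\int\psi\,d\nu=\langle w,\theta\rangle$.

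Condition on all biases except one with the largest $|w_z|$. The density bound gives
$$\Pr\big(|\langle w,\theta\rangle|\le t\sigma\|w\|_\infty\big)\le2t.$$
Take $2t=\beta/(HS^2A^2)$ and a union bound. With probability at least $1-\beta$, every difference satisfies $|\langle w,\theta\rangle|\ge(2t\sigma/S)\|\nu\|_{\rm TV}$. ∎

## B Necessity of the Regret Bound

We prove Theorem 2. Let $b=\log_2n$, $J=\lceil4K/(nA)\rceil$ and $\Delta=L\sqrt{R/J}$. The assumptions give $J\le5K/(nA)$ and $\Delta\le1/2$.

**The MDP.** The state is the sequence of actions taken so far. Independently and uniformly, draw a secret parity for each step $h\ne b+1$ and a secret action for step $b+1$. A pair is *live* if all of its actions, including the current one, agree with the secrets. The only nonzero reward is $\Delta$, for a live pair at step $H$. Thus $Q^*_h=\Delta\cdot\mathbb 1\{\text{live}\}$.

**The maps.** For $h\le b$, let $u_h$ be the standard basis vector indexed by the parities of the first $h$ actions. For $h>b$, let $u_h=(\Delta/L)\mathbb 1\{\text{live}\}$. Each $u_h$ takes at most $n$ values, and $Q_h^*$ is an $L$-Lipschitz function of it.

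**The predictor.** It is exact at steps $h\le b$. At later steps it outputs $0$ until the end of the $J$th episode that is live at step $b+1$, and is exact afterwards. Its total squared error at any step is at most $J\Delta^2/L^2=R$.

Consider the *null run*, in which all rewards are zero and all predictions after step $b$ are zero. It is independent of the secrets. The expected number of its episodes that are live at step $b+1$ is $K/(nA)$, so this number reaches $J$ with probability at most $1/4$. Some episode is live at step $H$ with probability at most $K2^{-(H-b-1)}\le1/4$.

If neither event occurs, the real run equals the null run and earns nothing. The regret is never negative, so its expectation is at least $\Delta K/2\ge L\sqrt{nARK}/5$. Some fixed choice of secrets attains this bound. ∎

## C Proof of Theorem 1

For episode $k$ and step $h$, let $x_{k,h}$ be the pair played and $e_{k,h}(a)=\rho(v_{k,h}(a),u_h(s_{k,h},a))$. We write $v_{k,h}$, $e_{k,h}$ and $g_{k,h}$ for the prediction, error and gap of the action played. Let $N_{k,h}$ be the count of its centre before the update. Define
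$$\ell_{k,h}=\sum_ap_{k,h}(a)e_{k,h}(a)^2,\qquad \phi_{k,h}=V^+_{k,h}-V_h^*(s_{k,h}),$$
$$\Delta_{k,h}=V_h^*(s_{k,h})-Q_h^*(x_{k,h}),\qquad \xi_{k,h}=r_{k,h}+V_{h+1}^*(s_{k,h+1})-Q_h^*(x_{k,h}),$$
with $\phi_{k,H+1}=\ell_{k,H+1}=0$. Given the history up to the choice of action, $\xi_{k,h}$ has mean zero and lies in an interval of length $H$. Telescoping gives $\mathbb E\,\mathrm{Regret}(K)=\mathbb E\sum_{k,h}\Delta_{k,h}$.

Let
$$F_h(v)=\min\Big\{H,\ \inf_x\big[Q_h^*(x)+L\|v-u_h(x)\|\big]\Big\}.$$
This function takes values in $[0,H]$ and is $1$-Lipschitz for $\rho$. By (A1), $Q_h^*(x)-\varepsilon\le F_h(u_h(x))\le Q_h^*(x)$. Hence, for every action,
$$-e_{k,h}(a)\le Q_h^*(s_{k,h},a)-F_h(v_{k,h}(a))\le e_{k,h}(a)+\varepsilon.\tag{4}$$
We repeatedly use $z\le t+z^2/(4t)$ for $t>0$.

**Lemma 1** (Jin et al., 2018, Section 4 and Lemma 4.1). *Let $\eta_N^i=\eta_i\prod_{j=i+1}^N(1-\eta_j)$. For $N\ge1$ we have $\sum_{i\le N}\eta_N^i=1$, $\max_i\eta_N^i\le2H/N$ and $\sum_i(\eta_N^i)^2\le2H/N$. For every $i\ge1$, $\sum_{N\ge i}\eta_N^i=1+1/H$.*

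**Lemma 2.** *There is an event $\mathcal G$ of probability at least $1-\delta-2/K$ on which, for every $h$:*

*(i) $\sum_ke_{k,h}^2\le B$ and $\sum_k\ell_{k,h}\le2B$.*

*(ii) If the first $N\ge1$ updates of a centre at step $h$ occur in episodes $k_1<\dots<k_N$, then*
$$\Big|\sum_i\eta_N^i\xi_{k_i,h}\Big|\le\varepsilon+\frac{HB}{4\varepsilon N}.$$

*Proof.* (A3) gives $\sum_ke_{k,h}^2\le L^2R$. Any $X\in[0,1]$ satisfies $\mathbb E\exp(-X)\le\exp(-\mathbb EX/2)$. Apply this conditionally to $X=e_{k,h}^2/H^2$, over the draw of the action. Markov's inequality for the resulting supermartingale gives
$$\sum_k\ell_{k,h}\le2\sum_ke_{k,h}^2+2H^2\iota$$
except with probability $\exp(-\iota)$. A union bound over $h$ costs at most $1/K$. This proves (i).

Number the centres of each step in order of creation. At most $K$ of them are ever used. Fix a step, a centre number and $N$. Whether an episode uses this centre is known before $\xi_{k,h}$ is drawn. So the terms $\eta_N^i\xi_{k_i,h}$, set to zero if the $i$th use never occurs, are martingale differences.

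By the Azuma–Hoeffding inequality and Lemma 1, their sum exceeds $\sqrt{H^3\iota/N}$ in absolute value with probability at most $2\exp(-\iota)$. The union bound over $HK^2$ choices costs $1/K$. Finally, $\sqrt{H^3\iota/N}\le\varepsilon+H^3\iota/(4\varepsilon N)$ and $H^2\iota\le B$. ∎

For a centre $c$ with $N\ge1$ updates, unrolling the update rule gives
$$Q_h(c)=\sum_i\eta_N^i\big[Q_h^*(x_{k_i,h})+\rho_{k_i,h}+\xi_{k_i,h}+\phi_{k_i,h+1}\big].$$
We have $|F_h(v_{k_i,h})-F_h(c)|\le\rho_{k_i,h}$. Together with (4), this yields
$$Q_h(c)-F_h(c)\ \ge\ \sum_i\eta_N^i\big[\xi_{k_i,h}+\phi_{k_i,h+1}-e_{k_i,h}\big],\tag{5}$$
$$Q_h(c)-F_h(c)\ \le\ \sum_i\eta_N^i\big[\xi_{k_i,h}+\phi_{k_i,h+1}+e_{k_i,h}+2\rho_{k_i,h}\big]+\varepsilon.\tag{6}$$

**Lemma 3 (approximate optimism).** *Let $\lambda_h=4(H-h+1)\varepsilon$. On $\mathcal G$, for all $k$ and all $h\le H+1$,*
$$\phi_{k,h}\ge-\lambda_h-2\varepsilon-\frac{A\,\ell_{k,h}}{4\varepsilon}.$$

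*Proof.* We use downward induction on $h$. The case $h=H+1$ is immediate. Assume the claim at step $h+1$ for all episodes. We first show that, at all times,
$$Q_h^+(v)\ge F_h(v)-\lambda_h\quad\text{for every }v.\tag{7}$$

Let $c$ be the centre nearest to $v$, with count $N$. If $N=0$, then $Q_h^+(v)=H$ because $C\ge H$. If $N\ge1$, bound the three terms of (5) using Lemma 2, the induction hypothesis, $\eta_N^i\le2H/N$ and $e\le\varepsilon+e^2/(4\varepsilon)$:
$$\begin{aligned}Q_h(c)-F_h(c)&\ge-\Big(\varepsilon+\frac{HB}{4\varepsilon N}\Big)-\Big(\lambda_{h+1}+2\varepsilon+\frac{HAB}{\varepsilon N}\Big)-\Big(\varepsilon+\frac{HB}{2\varepsilon N}\Big)\\&\ge-\lambda_h-\frac{2HAB}{\varepsilon N}\ \ge\ -\lambda_h-\frac C{N+1}.\end{aligned}$$
Since $F_h(c)+\rho(v,c)\ge F_h(v)$ and $F_h\le H$, inequality (7) follows.

Now fix $k$ and drop the indices $k,h$. Every action satisfies $p(a)\ge\varepsilon/(A(\varepsilon+g(a)))$, including the maximiser, whose probability is at least $1/A$. For an optimal action $a^*$, therefore,
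$$e(a^*)\le\varepsilon+g(a^*)+\frac{e(a^*)^2}{4(\varepsilon+g(a^*))}\le\varepsilon+g(a^*)+\frac{A\ell}{4\varepsilon}.$$
By (4), (7) and $Q_h^+(v(a^*))+g(a^*)=V^+$,
$$V_h^*(s)\le Q_h^+(v(a^*))+\lambda_h+\varepsilon+e(a^*)\le V^++\lambda_h+2\varepsilon+\frac{A\ell}{4\varepsilon}.\qquad∎$$

**Lemma 4 (cost of clustering).** *For each $h$,*
$$\mathbb E\sum_k\rho_{k,h}\le3nC\iota^2+4\,\mathbb E\sum_k(e_{k,h}+\varepsilon),\qquad \mathbb E\sum_k\frac C{N_{k,h}+1}\le C\iota+\mathbb E\sum_k\rho_{k,h}.$$

*Proof.* We follow the ring argument of Meyerson (2001). Let $o_1,\dots,o_n$ be the midpoints of the balls in (A2). Assign episode $k$ to the group $(j,t)$, where $j$ is the first index with $\rho(u_h(x_{k,h}),o_j)\le\varepsilon$, and $t\ge0$ is the least integer with $\rho(v_{k,h},o_j)\le2^t\varepsilon$.

Since $\rho\le H$ and $\varepsilon\ge1/K$, there are at most $n(2+\log_2(HK))\le3n\iota$ groups. Minimality of $t$ gives $2^t\varepsilon\le2(e_{k,h}+\varepsilon)$.

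Call an episode *early* if no previous episode in its group created a centre at step $h$. This is determined before the coin in line 5 is tossed. Early episodes create at most one centre per group, and each does so with probability $\rho_{k,h}/(C\iota)$. Hence
$$\mathbb E\sum_{k\text{ early}}\frac{\rho_{k,h}}{C\iota}\le3n\iota.$$
In any other episode, both $v_{k,h}$ and an existing centre are within $2^t\varepsilon$ of $o_j$, so $\rho_{k,h}\le4(e_{k,h}+\varepsilon)$. This proves the first bound.

Each centre contributes at most $1+\ln K\le\iota$ to $\sum_k1/(N_{k,h}+1)$. The expected number of centres is $1+\mathbb E\sum_k\rho_{k,h}/(C\iota)$. This proves the second bound. ∎

**Proof of Theorem 1.** Work on $\mathcal G$. Let $c$ be the centre used in episode $k$ at step $h$. By (4), $Q_h^*(x_{k,h})\ge F_h(c)-\rho_{k,h}-e_{k,h}$. Therefore
$$\begin{aligned}\phi_{k,h}+\Delta_{k,h}&=g_{k,h}+Q_h^+(v_{k,h})-Q_h^*(x_{k,h})\\&\le g_{k,h}+e_{k,h}+2\rho_{k,h}+\frac C{N_{k,h}+1}+Q_h(c)-F_h(c).\end{aligned}$$
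With $N=N_{k,h}$, inequality (6) and Lemma 2 give
$$Q_h(c)-F_h(c)\le2\varepsilon+\frac C{N+1}+\sum_{i\le N}\eta_N^i\big[(\phi_{k_i,h+1})_++e_{k_i,h}+2\rho_{k_i,h}\big].$$
This also holds for $N=0$, when the left side is nonpositive.

Sum over $k$. For a given centre each value of $N$ occurs at most once. By Lemma 1, each bracketed term receives total weight at most $1+1/H$.

Let $Y_h=\sum_k(\phi_{k,h})_+$. By Lemmas 2 and 3,
$$Y_h-\sum_k\phi_{k,h}\le6H\varepsilon K+\frac{AB}{2\varepsilon}\le6H\varepsilon K+C.$$
We obtain
$$Y_h+\sum_k\Delta_{k,h}\le\Big(1+\frac1H\Big)Y_{h+1}+X_h,$$
where
$$X_h=8H\varepsilon K+C+\sum_k\Big[g_{k,h}+3e_{k,h}+6\rho_{k,h}+\frac{2C}{N_{k,h}+1}\Big].$$
Multiply by $(1+1/H)^{h-1}\in[1,3]$ and sum over $h$. Since $Y_{H+1}=0$, $Y_1\ge0$ and $\Delta_{k,h}\ge0$, this gives $\sum_{k,h}\Delta_{k,h}\le3\sum_hX_h$ on $\mathcal G$.

Outside $\mathcal G$, the left side is at most $H^2K$, and $X_h$ is still nonnegative. Thus
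$$\mathbb E\,\mathrm{Regret}(K)\le3\sum_h\mathbb EX_h+H^2(\delta K+2).$$
The action distribution satisfies $\sum_ap(a)g(a)\le\varepsilon$, so $\mathbb E\sum_kg_{k,h}\le\varepsilon K$. By (A3) and $e_{k,h}\le H$,
$$\mathbb E\sum_ke_{k,h}\le\varepsilon K+\frac{B}{4\varepsilon}+\delta HK.$$
Lemma 4 now gives $\mathbb EX_h=O(H(\varepsilon+\delta)K+nC\iota^2)$. Substituting $C$ proves the first claim. The second follows by substituting $\varepsilon$. When the minimum defining $\varepsilon$ equals $1$, it follows from $\mathrm{Regret}(K)\le HK$. ∎

**Proof of Corollary 1.** By (3), we may take $L=4H/\kappa$ and $n=SA$. It remains to check (A3), which is a standard calculation (Foster and Rakhlin, 2020).

Fix $h$. Let $v_k$, $u_k$ and $y_k$ be the prediction, conditional mean and observed vector in episode $k$, and put $Z_k=\|v_k-y_k\|^2-\|u_k-y_k\|^2$. The scaling in (2) gives $\sum_kZ_k\le R_0/2$.

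Let $D_k=\|v_k-u_k\|^2$. Conditionally on the history up to the action, $\mathbb EZ_k=D_k$, $|Z_k|\le1$ and $Z_k^2\le4D_k$. Since $\exp(-z)\le1-z+z^2$ for $|z|\le1$,
$$\mathbb E\exp(-Z_k/8)\le\exp(-D_k/16).$$
Markov's inequality and a union bound over $h$ give (A3) with $\delta=1/K$ and $R=R_0+16\ln(HK)$. Apply Theorem 1. ∎

## D Proof of Theorem 3

**Parameters.** Use PHQ with $L=4H/\kappa$, $n=SA$, $R=1$ and $\varepsilon=\delta=\alpha/(16c_0H^2)$. Choose $K\ge1/\varepsilon$ large enough that the bound of Theorem 1 is at most $\alpha K/4$. A value $K=\tilde O(SA^2H^6/(\kappa\alpha)^2)$ suffices. Set
$$\tau=\frac\delta{2HKSA},\qquad I=SH\lceil\log_2(1/\tau)\rceil+1,\qquad\zeta=\frac\delta{2HKIA}.$$

**Training.** We construct predictors $\hat u_1,\dots,\hat u_I$. The first predicts $0$ for every label. Let $\omega_{i,h}(z)$ be the probability of latent state $z$ at step $h$ of a uniformly random episode, in a fresh $K$-episode run of PHQ with $\hat u_i$ frozen.

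For $i\ge2$, call the offline oracle once for each step $h$, action $a$ and label, with accuracy $\zeta$. To generate one example:

1. Draw $j<i$ and $k\le K$ uniformly.
2. Run PHQ afresh with $\hat u_j$ until step $h$ of episode $k$.
3. Play $a$ and record the state and the label.

Given the earlier predictors, these examples are i.i.d. and come from a mixture of policies. Choose the confidence levels so that all calls succeed with probability at least $1-\beta/3$, and condition on such predictors. Define
$$\mathrm{err}_{i,h}(z)=\sum_a\mathbb E_{s\sim q_z}\|\hat u_{i,h}(s,a)-u_h(s,a)\|^2\le A.$$
The oracle's guarantee gives
$$\sum_{j<i}\sum_z\omega_{j,h}(z)\,\mathrm{err}_{i,h}(z)\le IA\zeta.\tag{8}$$

**Some predictor is accurate on its own run.** Let $W_{i,h}(z)=\tau+\sum_{j<i}\omega_{j,h}(z)$. If $\omega_{i,h}(z)>W_{i,h}(z)$, then $W_{i,h}(z)<1$ and $W_{i+1,h}(z)>2W_{i,h}(z)$. For each $(h,z)$, this happens at most $\lceil\log_2(1/\tau)\rceil$ times.

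Hence some $i\le I$ has $\omega_{i,h}(z)\le W_{i,h}(z)$ for all $h$ and $z$. By (8), in a fresh run with this predictor the expected total squared error at step $h$ is at most
$$K\sum_z\omega_{i,h}(z)\,\mathrm{err}_{i,h}(z)\le K(\tau SA+IA\zeta)=\delta/H.$$
Markov's inequality and a union bound give (A3) with $R=1$. By Theorem 1, the run has expected regret at most $\alpha K/4$.

**Selection.** With a frozen predictor, each episode of PHQ follows a Markov policy determined by the tables at its start. For the index $i$ above, the policy of a uniformly random episode is $\alpha/2$-optimal with probability at least $1/2$, by Markov's inequality.

For every $i\le I$, draw $\lceil\log_2(3/\beta)\rceil$ such policies from independent runs. With probability at least $1-\beta/3$, one of them is $\alpha/2$-optimal. Estimate all their values to within $\alpha/4$ by rollouts, with total failure probability $\beta/3$, and return the best. This policy is $\alpha$-optimal, and all resources used are polynomial. ∎

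## E Proof of Theorem 4

**Linearity.** Let $L=8H/\kappa$, let $V$ take values in $[0,H]$, and write $\bar r_h$ for the mean reward. On the span of the differences $P_h(x)-P_h(x')$ we have $|\int V\,d\nu|\le H\|\nu\|_{\rm TV}$. By (1), there is a vector $w_0$ of norm at most $H/\kappa$ with
$$\int V\,d\nu=\Big\langle w_0,\ m^{-1/2}\int\psi\,d\nu\Big\rangle$$
on this span. Fixing one reference pair gives $P_hV=b_0+\langle w_0,m^{-1/2}P_h\psi\rangle$ with $|b_0|\le H+H/\kappa$. So both $P_hV$ and $\bar r_h+P_hV$ have the form $\langle w,u_h\rangle$ with $\|w\|\le L$.

**Algorithm.** Let $\pi_1$ be arbitrary. For $t=2,\dots,T$, first train $\hat u$ on the uniform mixture of $\pi_1,\dots,\pi_{t-1}$. Use one oracle call for each step, action and label, with accuracy $1/(64AT^2)$.

Then set $V_{H+1}=0$. For $h=H,\dots,1$, use fresh rollouts to estimate
$$I+\sum_{j<t}\mathbb E_{\pi_j}[\hat u_h\hat u_h^\top]\qquad\text{and}\qquad\sum_{j<t}\mathbb E_{\pi_j}\big[\hat u_h\,(r_h+V_{h+1}(s_{h+1}))\big],$$
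where $I$ is the identity matrix. Call the estimates $G_h$ and $b_h$. We take $G_h$ symmetric and require errors of norm at most $1/4$ and $1$, respectively. Define
$$Q_h^+(x)=\mathrm{clip}_{[0,H]}\Big(\langle G_h^{-1}b_h,\hat u_h(x)\rangle+4L\|G_h^{-1}\hat u_h(x)\|\Big),\qquad V_h(s)=\max_aQ_h^+(s,a).$$
Let $\pi_t$ be greedy for $Q^+$.

By Hoeffding's inequality applied entrywise, polynomially many samples make all estimates and oracle calls succeed with probability at least $1-\beta/2$. We work on this event and fix $t$.

**Estimation error.** Let $e_h(s)=\max_a\|\hat u_h(s,a)-u_h(s,a)\|\le1$. Its mean under the training mixture is at most $1/(8T)$, so
$$\sum_{j<t}\mathbb E_{\pi_j}e_h\le\frac18,\qquad\mathbb Ee_1\le\frac1{8T}.\tag{9}$$
Let $M_h=I+\sum_{j<t}\mathbb E_{\pi_j}[u_hu_h^\top]$. By (9), $\|G_h-M_h\|\le1/2$. Consequently $\|G_h^{-1}\|\le2$ and $\|G_h^{-1}M_h\|\le2$.

Write $\bar r_h+P_hV_{h+1}=\langle w,u_h\rangle$. By (9), $\|b_h-(M_h-I)w\|\le1+L/8$. Hence $\|b_h-G_hw\|\le1+L/8+L+L/2\le2L$, and
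$$|\langle G_h^{-1}b_h-w,\hat u_h\rangle|\le2L\|G_h^{-1}\hat u_h\|.\tag{10}$$

**Approximate optimism.** Let $f_h=\min\{H,2Le_h\}$ and $f_{H+1}=0$. We show $V_h^*\le V_h+f_h$ by downward induction.

Write $P_hf_{h+1}=\langle w',u_h\rangle$. Since $f_{h+1}\ge0$, inequality (9) gives
$$\|M_hw'\|\le L+\sum_{j<t}\mathbb E_{\pi_j}f_{h+1}\le\frac{5L}4.$$
Thus $\|G_hw'\|\le2L$, and so $\langle w',\hat u_h\rangle\le2L\|G_h^{-1}\hat u_h\|$. Together with (10) and the induction hypothesis,
$$Q_h^*\le\langle w+w',u_h\rangle\le\langle G_h^{-1}b_h,\hat u_h\rangle+4L\|G_h^{-1}\hat u_h\|+2Le_h.$$
Since $Q_h^*\le H$ and $Q_h^+\ge0$, this implies $Q_h^*\le Q_h^++f_h$. Maximising over actions completes the induction.

**Suboptimality.** By (10) and $\bar r_h+P_hV_{h+1}\ge0$,
$$Q_h^+-\bar r_h-P_hV_{h+1}\le6L\|G_h^{-1}\hat u_h\|+Le_h\le12L\|M_h^{-1}u_h\|+13Le_h.$$
For $h<H$, write $P_he_{h+1}=\langle w'',u_h\rangle$. As above, $\|M_hw''\|\le L+1/8\le2L$, so
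$$\mathbb E_{\pi_t}e_{h+1}\le2L\,\mathbb E_{\pi_t}\|M_h^{-1}u_h\|.$$
Telescope along $\pi_t$, and use $V_1^*\le V_1+f_1$, inequality (9) and $L\ge8$. This gives
$$\mathbb E\big[V_1^*(s_1)-V_1^{\pi_t}(s_1)\big]\le\frac{2L}T+28L^2\sum_h\mathbb E_{\pi_t}\|M_h^{-1}u_h\|.\tag{11}$$

**Summing over $t$.** Fix $h$, restore the index $t$, and let $\chi_t=\mathbb E_{\pi_t}[u_h^\top M_{t,h}^{-1}u_h]\le1$. Then $\mathbb E_{\pi_t}\|M_{t,h}^{-1}u_h\|\le\sqrt{\chi_t}$ and $\det M_{t+1,h}\ge(1+\chi_t)\det M_{t,h}$. Since $\chi\le2\ln(1+\chi)$ on $[0,1]$,
$$\sum_t\chi_t\le2(m+2)\ln(1+T).$$
By Cauchy–Schwarz, the average of (11) over $t=2,\dots,T$ is $O(L^2H\sqrt{m\ln(1+T)/T})$. For a suitable $T=\tilde O(L^4H^2m/\alpha^2)$, some $\pi_t$ is therefore $\alpha/2$-optimal.

Estimate the value of every $\pi_t$ to within $\alpha/4$, with total failure probability $\beta/2$, and return the best. ∎
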